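\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathcal E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Feasible Misspecification-Efficient GMM in Nonparametric IV Models with a Smooth First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The misspecification-efficient (ME) estimator of Kang (2026) has variance $(G'W^*G)^{-1}$, but it is an oracle that needs the population moments and Jacobian. We show that this bound can be reached from the data alone when the parameter is a function. We study a mildly ill-posed nonparametric IV model on the $d$-dimensional torus, overidentified by a discrete instrument. The pseudo-true function has Sobolev smoothness $s>d/2$ and the degree of ill-posedness is $a$. The first stage, its pseudo-inverse and the moment violation satisfy smoothness conditions of order $t>s$. If $t>s(4a+d)/(2a+d)$, a feasible estimator of the same pseudo-true function differs from the oracle by an $L^2$ error of smaller order than the minimax rate. For identity and two-stage least squares weights, this inequality is also necessary. Above the threshold, a shrinkage version attains the exact minimax constant of the Gaussian experiment in which the Jacobian and the violation are known. Under correct specification, every $t>s$ suffices. The smoothness indices and the Sobolev radius are taken as known.
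\end{abstract}

\section{Introduction}

When overidentifying restrictions fail, the generalized method of moments (GMM) estimates a pseudo-true value $\theta_W$ that depends on the weighting matrix $W$. Sampling noise in the Jacobian then enters its variance (Hall and Inoue (2003)). Kang (2026) asks whether the same $\theta_W$ can be estimated more precisely. The misspecification-efficient (ME) estimator proposed there projects the moments on the Jacobian and recenters both at their population means. In linear models its variance is
\[
V_{ME}=(G'W^*G)^{-1},\qquad W^*=\Sigma_{11,2}^{-1},
\]
whichever $W$ defines the target. Here $\Sigma_{11,2}$ is the variance of the projection residual.

The ME estimator is an oracle. Kang (2026) points out that recentering at the sample means returns the original GMM estimator. With finitely many moments and an otherwise unrestricted distribution, that estimator is in fact already efficient. This leaves open whether $V_{ME}$ describes the precision of any procedure that has only the data.

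This paper shows that it does in the nonparametric instrumental variables (IV) model. The error in estimating a function comes mostly from its high-frequency coefficients. If the recentering is smoother than the function, then it is close to zero at those frequencies, and so is effectively known. The difficulty lies in the low frequencies. The recentering must be estimated there, and under misspecification the resulting noise is amplified by the square of the ill-posedness.

We work with a mildly ill-posed model on the $d$-dimensional torus. Let $a$ be the degree of ill-posedness, $s>d/2$ the smoothness of $\theta_W$, and $t>s$ the smoothness of the first stage and the moment violation in the sense of Assumption \ref{a:smooth}. The violation need not be small. Define
\begin{equation}\label{eq:threshold}
r_n=n^{-s/(2s+2a+d)},\qquad \kappa_n=n^{-t/(2t+4a+d)},\qquad t^*=s\,\frac{4a+d}{2a+d}.
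\end{equation}
Thus $r_n$ is the minimax rate with a known first stage, and $\kappa_n=o(r_n)$ exactly when $t>t^*$.

First, we construct a feasible ME estimator. Its $L^2$ distance from the oracle is $o(r_n)$ plus a term of order $\kappa_n$, up to logarithms. It therefore matches the oracle when $t>t^*$. Since $t^*<2s$, the condition $t\ge2s$ suffices at every degree of ill-posedness. Under correct specification, a simpler version works for every $t>s$.

Second, the threshold is sharp. For identity and two-stage least squares (TSLS) weights, no estimator matches the oracle uniformly when $t\le t^*$.

Third, $V_{ME}$ is the efficiency bound of the feasible problem above the threshold. After linear shrinkage, our estimator attains the minimax risk, constant included, of a researcher who faces Gaussian errors and knows both the first stage and the violation. The weight that enters this constant is $W^*$, and not the conventional optimal weight, even under correct specification.

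Our results add to the literature on nonparametric IV (Newey and Powell (2003), Blundell, Chen, and Kristensen (2007)). Hall and Horowitz (2005) and Chen and Reiss (2011) obtain the rate $r_n$ under correct specification, and the latter show that knowing the first stage does not improve it. Ai and Chen (2007) and Shen et al.\ (2026) study pseudo-true functions and inference on their functionals, Deaner (2019) studies bias relative to the structural function, and Chen and Santos (2018) characterize overidentification. To our knowledge, neither the attainability of $V_{ME}$ nor the threshold $t^*$ appears in this literature.

Several ingredients have precedents. The oracle and $W^*$ are due to Kang (2026). The squared condition number in least squares with a nonzero residual is classical (Wedin (1973)). Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) analyze inversion of noisy operators. Fan and Zhang (1999) smooth components of different regularity at different scales, and our control variate resembles covariate adjustment in Calonico et al.\ (2019). The argument for the exact constant follows Pinsker (1980).

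Section \ref{sec:setup} describes the model. Section \ref{sec:feasible} constructs the estimator, Section \ref{sec:bounds} gives the efficiency bounds, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection{Notation}

We identify a function with its coefficients in the orthonormal bases defined below. Each index $j$ has a frequency $\fr j\ge1$, and $\|x\|_u^2=\sum_j\fr j^{2u}x_j^2$ is the squared norm of the Sobolev space $H^u$. We write $\|\cdot\|$ for $\|\cdot\|_0$ and for the operator norm. The projection $\Pi_M$ keeps the coordinates with frequency at most $M$, and $\Lambda=\mathrm{diag}\fr j$. Finite vectors are padded with zeros when needed. Inequalities between symmetric matrices refer to the positive semidefinite order. $P_n$ denotes the sample average.

\section{The Setup}\label{sec:setup}

We observe an i.i.d.\ sample of size $n$ from the distribution $P$ of $(Y,X,Z)$. The regressor $X$ takes values in the torus $\mathbb T^d$. The instrument is $Z=(Z_1,Z_2)$, where $Z_1\in\mathbb T^d$ and $Z_2$ takes $p$ values. The model is overidentified when $p\ge2$. Densities are taken with respect to the uniform probability measures.

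Let $\phi=(\phi_j)_{j\in\mathbb Z^d}$ be the real tensor trigonometric basis, with $\phi_0=1$ and $\fr j=(1+4\pi^2|j|^2)^{1/2}$. Let $\chi_1=1,\chi_2,\dots,\chi_p$ be an orthonormal basis for functions of $Z_2$. The instruments $q=(q_k)$ are the products $\phi_j(Z_1)\chi_l(Z_2)$, each with frequency $\fr j$. For $\theta(x)=\sum_j\theta_j\phi_j(x)$, the population moments are
\[
g(\theta)=E[q(Z)(Y-\theta(X))]=\gamma-G\theta,\qquad \gamma=E[q(Z)Y],\quad G=E[q(Z)\phi(X)'].
\]
Thus $G$ is the Jacobian up to sign. As a function, $(Gv)(z)=f_Z(z)E[v(X)|Z=z]$. For a weighting matrix $W$, define the pseudo-inverse and the pseudo-true function by
\[
G^+x=\argmin_{v\in H^{-a}}\,(x-Gv)'W(x-Gv),\qquad \theta_W=G^+\gamma .
\]
Assumption \ref{a:basic} ensures that the minimizer exists and is unique for $x\in H^0$. Finally, let
\[
\mu(X,Z)=E[Y|X,Z],\qquad U=Y-\mu(X,Z),\qquad \sigma^2(Z)=E[U^2|Z].
\]
We fix constants $a>0$, $t>s>d/2$, $\alpha\in(0,1]$, $R>0$ and $C>1$.

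\begin{assumption}\label{a:basic}
\begin{enumerate}
\item The joint density of $(X,Z)$ is at least $1/C$, both marginal densities are at most $C$, and $E[\exp(Y^2/C)|X,Z]\le C$.
\item $\mu$ and $\sigma^2$ are $\alpha$-H\"older with constant $C$ in their continuous arguments, and $\sigma^2\ge1/C$.
\item $C^{-1}\|v\|_{-a}\le\|Gv\|\le C\|v\|_{-a}$ for all $v$, and $\|\theta_W\|_s\le R$.
\item $W$ is symmetric, $C^{-1}I\le W\le CI$, and $\|Wx\|_{t+a}\le C\|x\|_{t+a}$ for all $x$. Either $W$ is a known matrix, or it is the TSLS weight $E[qq']^{-1}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:smooth}
\begin{enumerate}
\item $\|g(\theta_W)\|_{t+a}\le C$, and $\|Gv\|_{t+a}\le C\|v\|_t$ for all $v$.
\item $\|G^+x\|_u\le C\|x\|_{u+a}$ for all $x$ and $u\in\{s,t\}$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:basic}.3 is the link condition and smoothness condition of Chen and Reiss (2011). Assumption \ref{a:smooth} says that the two objects given to the oracle, $g(\theta_W)$ and $G$, are more regular than $\theta_W$ requires. Its second part is an elliptic regularity condition: a smooth reduced form has a smooth pseudo-true function. No extra smoothness is imposed on $\mu$.

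Let $\mathcal P$ be the class of distributions that satisfy Assumptions \ref{a:basic} and \ref{a:smooth}. Let $\mathcal P_0$ be the class that satisfies Assumptions \ref{a:basic} and \ref{a:smooth}.1 with $g(\theta_W)=0$.

\medskip
\noindent\textbf{Example: Additive first stage}. Let $k_a$ be the probability density on $\mathbb T^d$ with Fourier multipliers $\fr j^{-a}$. It is the Gamma$(a/2)$ mixture of periodic heat kernels. Let $Z_1$ be uniform, let $Z_2=\pm1$ with equal probability, let $\eta$ have density $(1+k_a)/2$, and let $U\sim N(0,\sigma^2)$, all independent. Set
\[
X=Z_1+\eta \pmod 1,\qquad Y=\theta_0(X)+\delta Z_2+m_0(\eta)+U,
\]
where $\|\theta_0\|_s\le R$ and $m_0$ is smooth with $E[m_0(\eta)]=0$. The term $m_0(\eta)$ makes $X$ endogenous, and $\delta Z_2$ violates exclusion. Here $(Gv)(z)=(Tv)(z_1)$, where
\begin{equation}\label{eq:T}
T=\mathrm{diag}(\tau_j),\qquad \tau_0=1,\qquad \tau_j=\fr j^{-a}/2\quad(j\ne0).
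\end{equation}
For $W=I$ we have $\theta_W=\theta_0$, and the assumptions hold for every $t$ with suitable $C$ and $\alpha$. Assumption \ref{a:smooth}.2 survives the addition of any $C^\infty$ function to the joint density, provided the link condition still holds. Indeed, the normal equations for $v=G^+x$ then equate $T^2v$ to $G'x$ plus a smooth term.

\section{Feasible Efficient Estimator under Misspecification}\label{sec:feasible}

We use the tuning sequences
\[
N_0=n^{1/(2s+2a+d)},\qquad \rho=\log\log n,\qquad N=\rho N_0,\qquad L=N_0/\log n,\qquad D=\lceil\log n\rceil .
\]
Sieve GMM with cutoff $M$ uses the regressors of frequency at most $M$ and the instruments of frequency at most $\rho M$. Let $G_M=\Pi_{\rho M}G\Pi_M$, let $\wh G_M$ be its sample analog, and let $\wh\gamma=P_nqY$. If $W$ is known, $W_M=\wh W_M$ is its block for these instruments. For TSLS, $W_M$ and $\wh W_M$ are the inverses of the corresponding blocks of $E[qq']$ and $P_nqq'$. Put
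\[
\wh G_M^+=(\wh G_M'\wh W_M\wh G_M)^{-1}\wh G_M'\wh W_M\Pi_{\rho M},
\]
and define $G_M^+$ in the same way from $G_M$ and $W_M$. The standard sieve GMM estimator is $\wh G_N^+\wh\gamma$. From now on, $q$ contains only the instruments of frequency at most $\rho N$. An estimator is set to zero if an inverse in its definition does not exist.

\subsection{The Oracle ME Estimator}

The Jacobian entries $q_k(Z)\phi_j(X)$, over all $j$ and $k$, span a dense set of functions of $(X,Z)$. Hence the projection of the moment $q(Y-\theta_W(X))$ on the Jacobian is $qm$, where
\[
m(X,Z)=\mu(X,Z)-\theta_W(X).
\]
The projection residual is $qU$, and its variance is the matrix $\Sigma_{11,2}$ of Kang (2026), which we denote by $\Sigma_N=E[qq'U^2]$. Since $E[qm]=\Pi_{\rho N}g(\theta_W)$, recentering and residualizing the sample moment amounts to subtracting $P_nqm$. The oracle estimator and its variance bound are therefore
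\begin{equation}\label{eq:oracle}
\wh\theta_{ME}=(\wh G_N'\Sigma_N^{-1}\wh G_N)^{-1}\wh G_N'\Sigma_N^{-1}P_nq(Y-m),\qquad V_{ME}=(G_N'\Sigma_N^{-1}G_N)^{-1}.
\end{equation}
The leading term of its error is $G_*^+\zeta$, where
\[
G_*^+=V_{ME}G_N'\Sigma_N^{-1},\qquad \zeta=P_nqU .
\]
This term has mean zero and variance exactly $V_{ME}/n$.

\medskip
\noindent\textbf{Example: Additive first stage (continued)}. Fix a sieve that contains $\theta_0$. The $j$th coefficient of standard GMM with $W=I$ has influence function
\[
\tau_j^{-1}\phi_j(Z_1)(Y-\theta_0(X))+\tau_j^{-2}\delta Z_2\phi_j(X).
\]
Its variance and the ME bound are, respectively,
\[
\frac{\sigma^2+Var(m_0(\eta))+3\delta^2}{\tau_j^2}+\frac{\delta^2}{\tau_j^4}
\qquad\text{and}\qquad \frac{\sigma^2}{\tau_j^2}.
\]
The oracle gains a constant factor from endogeneity. When $\delta\neq0$, it gains a further factor of order $\fr j^{2a}$.

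\subsection{Estimating the Recentering}

The feasible estimator has three steps.

\begin{enumerate}
\item \emph{Pilot.} For $\ell\ge0$, let $B_\ell$ keep the frequencies in $(2^{\ell-1},2^\ell]$. Invert each band of the reduced form with its own cutoff:
\begin{equation}\label{eq:pilot}
\wt\theta=\sum_{\ell\ge0}\wh G_{M_\ell}^+B_\ell\wh\gamma,\qquad
M_\ell=\min\{N,\overline M_\ell\},\qquad \overline M_\ell=\big(n\,4^{\ell(t+a)}\big)^{1/(2t+4a+d)}.
\end{equation}

\item \emph{Control variate and weight.} For each value of $Z_2$, average $Y$ within cubes of side $1/D$ in $(X,Z_1)$, assigning zero to empty cubes. Let $\wh\mu$ be the Fej\'er mean of order $D$, in each coordinate, of this step function. Put
\[
\wh m=\wh\mu-(\Pi_D\wt\theta)(X),\qquad \wh\Sigma=P_nqq'(Y-\wh\mu)^2,\qquad
\wh G_*^+=(\wh G_N'\wh\Sigma^{-1}\wh G_N)^{-1}\wh G_N'\wh\Sigma^{-1}.
\]

\item \emph{Recentering.} Define
\begin{equation}\label{eq:feasible}
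\wh\theta_F=\wh G_*^+\big(P_nq(Y-\wh m)-\wh c\,\big),\qquad
\wh c=\Pi_LP_nq\big(Y-\wt\theta(X)-\wh m\big).
\end{equation}
\end{enumerate}

The vector $\wh c$ estimates the recentering that remains after $\wh m$ is subtracted. Without $\Pi_L$ in \eqref{eq:feasible} we would have $\wh\theta_F=\wt\theta$, which is the degeneracy noted by Kang (2026). The projection breaks it by setting the high-frequency recentering to zero.

Step 1 deals with misspecification. Inverting a vector of size one at cutoff $M$ produces Jacobian noise of order $M^{2a+d/2}/\sqrt n$, which is far above $r_n$ at $M=N$. But the large bands of $\gamma$ have low frequency, so by Assumption \ref{a:smooth}.2 a small cutoff is enough for them. The bands that need a large cutoff are small. In the lowest band, balancing the noise against the truncation error $M^{-t}$ gives the rate $\kappa_n$.

\subsection{Equivalence to the Oracle}

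We truncate the loss at one so that events of negligible probability do not affect the risk.

\begin{theorem}\label{thm:equiv}
(a) Let $\wh\theta_F$ use the pilot \eqref{eq:pilot}. Then
\[
\sup_{P\in\mathcal P}E_P\big[\|\wh\theta_F-\wh\theta_{ME}\|^2\wedge1\big]=o(r_n^2)+O\big((\log n)^{2a+6}\kappa_n^2\big),
\]
which is $o(r_n^2)$ if $t>t^*$.

(b) Let $\wh\theta_F$ use the standard pilot $\wt\theta=\wh G_N^+\wh\gamma$. Then, for every $t>s$,
\[
\sup_{P\in\mathcal P_0}E_P\big[\|\wh\theta_F-\wh\theta_{ME}\|^2\wedge1\big]=o(r_n^2).
\]
Both statements also hold with $\theta_W+G_*^+\zeta$ in place of $\wh\theta_{ME}$.
\end{theorem}

The target in Theorem \ref{thm:equiv} is the researcher's own $\theta_W$. The matrix $W$ enters only through the pilot, and the leading term $G_*^+\zeta$ does not involve it. So the invariance of $V_{ME}$ to $W$ carries over to a feasible estimator.

\begin{remark}[Correct specification]\normalfont
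Let $\varepsilon=Y-\theta_W(X)$ and suppose $g(\theta_W)=0$. Optimally weighted sieve GMM has sieve variance $V_0=(G_N'E[qq'\varepsilon^2]^{-1}G_N)^{-1}$. If $\sigma^2(Z)\le(1-\lambda)E[\varepsilon^2|Z]$ for some $\lambda\in(0,1)$, then $V_{ME}\le(1-\lambda)V_0$. This gain does not conflict with Chamberlain (1987). Theorem \ref{thm:equiv} concerns the whole function at the scale $r_n$, and makes no claim about a fixed coefficient at the scale $n^{-1/2}$.
\end{remark}

\section{Efficiency Bounds under Misspecification}\label{sec:bounds}

\subsection{Necessity of the Threshold}

\begin{theorem}\label{thm:necessary}
Let $p\ge2$, let $W$ be the identity or the TSLS weight, and let $C$ be sufficiently large given $(a,s,t,d,p)$. Then
\[
\liminf_{n\to\infty}\ \kappa_n^{-2}\inf_{\wh\theta}\sup_{P\in\mathcal P}E_P\big[\|\wh\theta-\theta_W\|^2\wedge1\big]>0,
\]
where the infimum is over all estimators. If $t\le t^*$, then also
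\[
\liminf_{n\to\infty}\ r_n^{-2}\inf_{\wh\theta}\sup_{P\in\mathcal P}E_P\big[\|\wh\theta-\wh\theta_{ME}\|^2\wedge1\big]>0 .
\]
\end{theorem}

For these weights, the oracle can therefore be matched up to $o(r_n)$ if and only if $t>t^*$. For $s<t\le t^*$, the estimator $\wh\theta_F$ still attains the minimax rate $\kappa_n$ up to logarithms. This follows from Theorem \ref{thm:equiv}(a), because $\tr V_{ME}/n=O(\rho^{2a+d}r_n^2)$. The proof of Theorem \ref{thm:necessary} holds the distribution of $(Y,Z)$ fixed, so the obstruction comes entirely from the unknown Jacobian.

\subsection{Exact Asymptotic Minimax Bound}

We now show that no estimator improves on $V_{ME}$ in the minimax sense. For a positive definite matrix $V$ on the sieve with cutoff $N$, define the linear minimax risk
\begin{equation}\label{eq:linear}
\mathcal R_n(V)=\min_A\ \max_{\theta=\Pi_N\theta,\ \|\theta\|_s\le R}\Big\{\|(I-A)\theta\|^2+\frac1n\tr(AVA')\Big\}.
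\end{equation}
Set aside $\lceil n/\log n\rceil$ observations and use them to compute $\wh V=(\wh G_N'\wh\Sigma^{-1}\wh G_N)^{-1}$. Let $\wh A$ attain $\mathcal R_n(\wh V)$. Compute $\wh\theta_F$ from the other observations, with the same tuning sequences. Let $\wh\theta_S$ be the projection of $\wh A\wh\theta_F$ on the ball $\{\|\theta\|\le R\}$.

As a benchmark for a given $P$, let $P^\theta$ keep the law of $(X,Z)$ and set
\begin{equation}\label{eq:experiment}
Y=\mu(X,Z)+\frac{[G(\theta-\theta_W)](Z)}{f_Z(Z)}+\sigma(Z)e,\qquad \|\theta\|_s\le R,
\end{equation}
where $e$ is an independent standard normal variable and $\mu,\sigma,\theta_W$ are those of $P$. The pseudo-true function of $P^\theta$ is $\theta$. Its Jacobian, moment violation and $V_{ME}$ are the same as under $P$. The family contains $P$ when $U$ is conditionally $N(0,\sigma^2(Z))$.

\begin{theorem}\label{thm:minimax}
Let $\mathcal Q=\mathcal P$ with $t>t^*$ and the pilot \eqref{eq:pilot}, or let $\mathcal Q=\mathcal P_0$ with $t>s$ and the standard pilot. Then, uniformly over $P\in\mathcal Q$, the risk $\mathcal R_n(V_{ME})$ is of exact order $r_n^2$, and
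\begin{align}
E_P\|\wh\theta_S-\theta_W\|^2&\le(1+o(1))\,\mathcal R_n(V_{ME}),\label{eq:upper}\\
\inf_{\wh\theta}\sup_{\|\theta\|_s\le R}E_{P^\theta}\|\wh\theta-\theta\|^2&\ge(1-o(1))\,\mathcal R_n(V_{ME}).\label{eq:lower}
\end{align}
The estimators in \eqref{eq:lower} may depend on $P$.
\end{theorem}

The laws $P^\theta$ satisfy the same assumptions as $P$, possibly with a larger $C$ and a smaller $\alpha$. Since $\wh\theta_S$ uses neither constant, \eqref{eq:upper} applies to them as well. A single feasible estimator is thus asymptotically minimax in all the experiments \eqref{eq:experiment} at once. Knowledge of the recentering has no first-order value in any of them.

\section{Conclusion}\label{sec:conclusion}

The ME bound is attainable in nonparametric IV when the first stage and the moment violation are sufficiently smoother than the target. For identity and TSLS weights, the required smoothness is exactly $t>s(4a+d)/(2a+d)$. Above this threshold, $W^*$ determines the minimax constant.

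Our results concern $L^2$ loss, mild ill-posedness and periodic smoothness classes. The tuning uses $a,s,t$ and, for shrinkage, $R$. The logarithmic sequences were chosen to simplify the proofs, and we have not studied finite-sample performance. Data-driven tuning, pointwise inference and nonlinear moments remain open.

\appendix
\section*{Appendix: Proofs}

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(a,s,t,d,p,\alpha,R,C)$, and $n$ is large in terms of the same constants. The exponent $c>0$ may change from line to line. Write $\bar\theta=\Pi_N\theta_W$, $K=\dim q$ and $\Delta_M=M^{d/2}n^{-1/2}\log n$. Since $r_n=N_0^{a+d/2}n^{-1/2}$ and $K\lesssim(\rho N)^d$,
\begin{equation}\label{eq:scales}
N^a\sqrt{K/n}\lesssim\rho^{a+d}r_n,\qquad N^a\sqrt{L^d/n}\lesssim r_n(\log n)^{-c},\qquad N^a\Delta_N\lesssim n^{-c}.
\end{equation}
Every power of $\rho$ is absorbed by $(\log n)^{-c}$. By interpolation, $G$ is bounded from $H^u$ to $H^{u+a}$ and $W$ is bounded on $H^{u+a}$ for $-a\le u\le t$. In particular, $\gamma=G\theta_W+g(\theta_W)$ satisfies $\|\gamma\|_{s+a}\lesssim1$. We also use $\|(I-\Pi_M)\theta_W\|_\infty\lesssim M^{d/2-s}$, where $\|\cdot\|_\infty$ is the supremum norm.

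We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $S_i$ be independent mean-zero $p_1\times p_2$ matrices with $\|S_i\|\le B$, and suppose $\|\sum ES_iS_i'\|$ and $\|\sum ES_i'S_i\|$ are at most $v$. Then
\[
P\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le(p_1+p_2)\exp\{-x^2/(2v+2Bx/3)\}.
\]

Let $\mu_D$ be defined like $\wh\mu$, with population means in place of the sample means within cubes.

\begin{lemma}\label{lem:event}
Under Assumption \ref{a:basic}, $\|\mu_D-\mu\|_\infty\lesssim(\log n)^{-c}$. There is an event $\mathcal E$ with $P(\mathcal E^c)\lesssim1/n$ on which, for all $M\in\{M_\ell:\ell\ge0\}$,
\[
\|\wh G_M-G_M\|+\|\wh W_M-W_M\|\lesssim\Delta_M,\quad \|\wh\mu-\mu_D\|_\infty\le n^{-1/4},\quad \|\wh\Sigma-\Sigma_N\|\lesssim(\log n)^{-c}.
\]
\end{lemma}

\begin{proof}
The basis functions and marginal densities are bounded. So each summand of $\wh G_M$, and of the instrument Gram matrix, has norm and second moment $\lesssim(\rho M)^d$. Bernstein's inequality bounds both deviations by a multiple of $\sqrt{(\rho M)^d\log n/n}\le\Delta_M$, with probability at least $1-n^{-2}$. There are $O(\log n)$ distinct cutoffs, including $N$. The population Gram matrix has eigenvalues in $[1/C,C]$, so the bound passes to its inverse.

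The population mean in a cube differs from $\mu$ on that cube by $O(D^{-\alpha})$. The Fej\'er kernel is a probability density with second moment $O(1/D)$. Hence $\|\mu_D-\mu\|_\infty\lesssim D^{-\alpha/2}$. Each cube has probability $\gtrsim D^{-2d}$, and $Y$ is conditionally sub-Gaussian. So all sample means are within $n^{-1/4}$ of their population values with probability $1-O(1/n)$. Fej\'er smoothing preserves this bound.

Finally, truncate $U^2$ at a large multiple of $\log n$. With probability $1-O(1/n)$ this changes no observation, and it changes $\Sigma_N$ by $O(1/n)$. Bernstein's inequality then gives $\|P_nqq'U^2-\Sigma_N\|\lesssim n^{-c}$. The last claim follows from $|(Y-\wh\mu)^2-U^2|\le\|\wh\mu-\mu\|_\infty(2+U^2)$.
\end{proof}

For a random vector $x$, write $\rms x=(E[\|x\|^21_{\mathcal E}])^{1/2}$.

\begin{lemma}\label{lem:inverse}
Under Assumptions \ref{a:basic} and \ref{a:smooth}.1, the following hold on $\mathcal E$ for $M\in\{M_\ell\}$.

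(a) $\|G_Mv\|\asymp\|\wh G_Mv\|\asymp\|v\|_{-a}$ for $v=\Pi_Mv$. Also $V_{ME}\asymp\Lambda^{2a}$ on the sieve.

(b) The matrices $\Lambda^{-a}G_M^+$, $\Lambda^{-a}\wh G_M^+$, $\Lambda^{-a}G_*^+$ and $\Lambda^{-a}\wh G_*^+$ have norm $\lesssim1$, and
\begin{gather*}
\|\wh G_M^+-G_M^+\|\lesssim M^{2a}\Delta_M,\qquad \|\wh G_M\wh G_M^+-G_MG_M^+\|\lesssim M^a\Delta_M,\\
\|\wh G_*^+-G_*^+\|\lesssim N^a(\log n)^{-c}.
\end{gather*}
The bounds for $\wh G_*^+$ also hold with $\Sigma_N$ in place of $\wh\Sigma$.

(c) If Assumption \ref{a:smooth}.2 also holds, then for $u\in\{s,t\}$,
\[
\|G_M^+x-\Pi_MG^+x\|_{-a}\lesssim M^{-u-a}\|x\|_{u+a},\qquad \|G_M^+x-G^+x\|\lesssim M^{-u}\|x\|_{u+a}.
\]
\end{lemma}

\begin{proof}
For $v=\Pi_Mv$,
\begin{equation}\label{eq:tail}
\|(I-\Pi_{\rho M/2})Gv\|\lesssim(\rho M)^{-t-a}\|v\|_t\le\rho^{-t-a}\|v\|_{-a}.
\end{equation}
With the link condition, this shows that $F=G_M\Lambda^a$ has singular values bounded above and away from zero. The same is true of $\wh F=\wh G_M\Lambda^a$, since $\|\wh F-F\|\lesssim M^a\Delta_M\to0$. The eigenvalues of $\Sigma_N$ and $W_M$ are also bounded above and away from zero. This proves (a).

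We have $\Lambda^{-a}G_M^+=(F'W_MF)^{-1}F'W_M\Pi_{\rho M}$. The right side is bounded and Lipschitz in $(F,W_M)$, with constants that depend only on the bounds for their singular values. The same holds after multiplying on the left by $F$, and with $\Sigma_N^{-1}$ in place of $W_M$. Since $\|\Lambda^a\Pi_M\|\le M^a$, part (b) follows from Lemma \ref{lem:event}.

For (c), put $v=G^+x$ and $y=x-Gv$. Then $G'Wy=0$ and $\|v\|_u+\|y\|_{u+a}\lesssim\|x\|_{u+a}$. Moreover,
\[
G_M^+x-\Pi_Mv=G_M^+G(I-\Pi_M)v+G_M^+y .
\]
By (b) and the link condition, the first term has $H^{-a}$ norm $\lesssim M^{-u-a}\|v\|_u$. For the second term, $G'Wy=0$ gives
\[
\Lambda^{-a}G_M^+y=(F'W_MF)^{-1}\Pi_M\Lambda^aG'(W_M\Pi_{\rho M}-W)y,\qquad \|\Lambda^aG'\|\le C .
\]
For either type of weight,
\[
\|(W_M\Pi_{\rho M}-W)y\|\lesssim\|(I-\Pi_{\rho M})y\|+\|(I-\Pi_{\rho M})Wy\|\lesssim M^{-u-a}\|y\|_{u+a}.
\]
This is immediate for known $W$. For TSLS it holds because $W_M\Pi_{\rho M}y$ is the $L^2(P_Z)$ projection of $Wy$ on the instruments. This proves the first bound in (c). The second follows from $\|\Pi_Mw\|\le M^a\|w\|_{-a}$ and $\|(I-\Pi_M)v\|\le M^{-u}\|v\|_u$.
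\end{proof}

We call a random vector $b=\Pi_Nb$ a \emph{sieve bias} if $\|b\|_{-a}\lesssim N^{-s-a}$ on $\mathcal E$. Such a vector satisfies $\|b\|\lesssim N^{-s}=\rho^{-s}r_n$ on $\mathcal E$.

\begin{lemma}\label{lem:pilot}
For $P\in\mathcal P$, the pilot \eqref{eq:pilot} satisfies, on $\mathcal E$,
\[
\wt\theta-\bar\theta=\wh G_N^+\xi+\wt b+\wt\epsilon .
\]
Here $\xi\in\mathbb R^K$ has mean zero and $Var(\xi)\lesssim I/n$, the vector $\wt b$ is a sieve bias, and $\rms{\wt\epsilon}\lesssim(\log n)^2\kappa_n+r_nn^{-c}$. For $P\in\mathcal P_0$, the standard pilot has the same representation with $\wt\epsilon=0$.
\end{lemma}

\begin{proof}
For $P\in\mathcal P_0$, take $\xi=(P_n-P)q(Y-\bar\theta(X))$ and $\wt b=\wh G_N^+G(\theta_W-\bar\theta)$.

Now let $P\in\mathcal P$, and let $\ell_*\ge1$ be the first $\ell$ with $M_\ell=N$. Then
\[
2^{\ell_*(t+a)}\lesssim N^{t+2a+d/2}n^{-1/2}=\rho^{t+2a+d/2}N_0^{t+a-s},
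\]
so $2^{\ell_*}\le N_0n^{-c}$. The definition of $\overline M_\ell$ gives the identity
\[
e_\ell:=2^{\ell(t-s)}\overline M_\ell^{\,-t}=2^{-\ell(s+a)}\overline M_\ell^{\,2a+d/2}n^{-1/2}.
\]
This sequence is geometric, with $e_0=\kappa_n$ and $e_{\ell_*}\le2^{\ell_*(t-s)}N^{-t}\le r_nn^{-c}$. Hence $e_\ell\le\kappa_n+r_nn^{-c}$ for all $\ell\le\ell_*$.

For $\ell<\ell_*$, we have $\|B_\ell\gamma\|_{t+a}\lesssim2^{\ell(t-s)}$ and $\|B_\ell\gamma\|\lesssim2^{-\ell(s+a)}$. Lemma \ref{lem:inverse}(b) and (c), with $u=t$, give
\begin{equation}\label{eq:low}
\|\wh G_{M_\ell}^+B_\ell\gamma-\Pi_NG^+B_\ell\gamma\|\le\|\wh G_{M_\ell}^+B_\ell\gamma-G^+B_\ell\gamma\|\lesssim e_\ell\log n .
\end{equation}
Let $\gamma^h=\sum_{\ell\ge\ell_*}B_\ell\gamma$. By Lemma \ref{lem:inverse}(c) with $u=s$, the vector $\wt b=G_N^+\gamma^h-\Pi_NG^+\gamma^h$ is a sieve bias. Also,
\begin{equation}\label{eq:high}
\|(\wh G_N^+-G_N^+)\gamma^h\|\lesssim N^{2a}\Delta_N2^{-\ell_*(s+a)}\le e_{\ell_*}\log n .
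\end{equation}
Finally, let $\xi=(P_n-P)qY$. Its contribution to $\wt\theta$ differs from $\wh G_N^+\xi$ by a term satisfying
\begin{equation}\label{eq:noise}
\Big\|\sum_{\ell<\ell_*}(\wh G_{M_\ell}^+-\wh G_N^+)B_\ell\xi\Big\|_{\mathcal E}\lesssim N^a2^{\ell_*d/2}n^{-1/2}\lesssim r_nn^{-c}.
\end{equation}
Since $\bar\theta=\sum_{\ell<\ell_*}\Pi_NG^+B_\ell\gamma+\Pi_NG^+\gamma^h$ and $\ell_*\lesssim\log n$, adding \eqref{eq:low}--\eqref{eq:noise} proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:equiv}}

Call $x$ \emph{negligible} if $\rms x\lesssim r_n(\log n)^{-c}$. We show that, on $\mathcal E$,
\begin{equation}\label{eq:expansion}
\wh\theta_F=\bar\theta+G_*^+\zeta+\wh b+\wh\epsilon,\qquad \rms{\wh\epsilon}\lesssim r_n(\log n)^{-c}+(\log n)^{a+3}\kappa_n,
\end{equation}
where $\wh b$ is a sieve bias. In case (b) the term in $\kappa_n$ is absent.

Using $\wh G_*^+\wh G_N=I$, we can rewrite \eqref{eq:feasible} as
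\begin{equation}\label{eq:split}
\wh\theta_F-\bar\theta=\wh G_*^+y+\Psi(\wt\theta-\bar\theta),
\end{equation}
where
\[
y=(I-\Pi_L)P_nq\big(Y-\wh\mu-[(I-\Pi_D)\bar\theta](X)\big),\qquad
\Psi=I-\wh G_*^+(I-\Pi_L)\wh G_N(I-\Pi_D).
\]

\emph{The first term of \eqref{eq:split}.} The function $w=\mu-\mu_D-[(I-\Pi_D)\bar\theta](X)$ is nonrandom, and $\|w\|_\infty\lesssim(\log n)^{-c}$. Write $\wh\mu=\sum_{j,k}\wh\beta_{jk}\phi_jq_k$. The sum has $O(D^{2d})$ terms, of frequency $O(D)$, and its coefficients are bounded on $\mathcal E$. Define the function
\[
h=g(\theta_W)+G\Pi_D\theta_W-\sum_{j,k}\wh\beta_{jk}\,q_k\cdot G\phi_j .
\]
Holding $\wh\mu$ fixed when integrating with respect to $P$, we obtain
\[
y=\zeta-\Pi_L\zeta+(I-\Pi_L)\big\{(P_n-P)qw+(P_n-P)q(\mu_D-\wh\mu)+\Pi_{\rho N}h+\Pi_{\rho N}G(\theta_W-\bar\theta)\big\}.
\]
Second moment calculations give $\rms{\Pi_L\zeta}\lesssim\sqrt{L^d/n}$ and $\rms{(P_n-P)qw}\lesssim\|w\|_\infty\sqrt{K/n}$. Each coefficient of $\mu_D-\wh\mu$ is at most $n^{-1/4}$ in absolute value on $\mathcal E$. The triangle inequality therefore gives
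\[
\rms{(P_n-P)q(\mu_D-\wh\mu)}\lesssim D^{2d}n^{-1/4}\sqrt{K/n}.
\]
Multiplication by $q_k$ has norm $\lesssim\fr k^{t+a}$ on $H^{t+a}$. So by Assumption \ref{a:smooth}.1, $\|h\|_{t+a}$ is bounded by a power of $D$. Since $t>s$,
\[
N^a\|(I-\Pi_L)h\|\le N^aL^{-t-a}\|h\|_{t+a}\lesssim r_nn^{-c}.
\]
By \eqref{eq:scales} and $\|\wh G_*^+\|\lesssim N^a$, these four terms make negligible contributions to $\wh G_*^+y$. The last term of $y$ has norm $\lesssim N^{-s-a}$, so it contributes a sieve bias. Finally, $(\wh G_*^+-G_*^+)\zeta$ is negligible by Lemma \ref{lem:inverse}(b). Thus $\wh G_*^+y$ equals $G_*^+\zeta$ plus a sieve bias plus a negligible term.

\emph{The second term of \eqref{eq:split}.} We insert the representation from Lemma \ref{lem:pilot}. Since $\|(I-\Pi_L)G\|\lesssim L^{-a}$,
\[
\|\Psi\|\lesssim1+N^a(L^{-a}+\Delta_N)\lesssim(\rho\log n)^a .
\]
Hence $\rms{\Psi\wt\epsilon}\lesssim(\log n)^{a+3}\kappa_n+r_nn^{-c}$ in case (a), and $\Psi\wt\epsilon=0$ in case (b).

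For the other two parts of the pilot error, use $\wh G_*^+\wh G_N=I$ again to write
\[
\Psi=\Psi_1+\Psi_2,\qquad \Psi_1=\wh G_*^+\Pi_L\wh G_N,\qquad \Psi_2=\wh G_*^+(I-\Pi_L)\wh G_N\Pi_D .
\]
We have $\|\Psi_2\|\lesssim N^a(L^{-t-a}D^t+\Delta_N)\lesssim n^{-c}$, so $\Psi_2(\wh G_N^+\xi+\wt b)$ is negligible. By Lemma \ref{lem:inverse}(a) and (b), $\Psi_1\wt b$ is a sieve bias. The matrix $\Pi_LG_NG_N^+$ is nonrandom, has bounded norm, and has rank $O(L^d)$. Therefore
\[
\rms{\Psi_1\wh G_N^+\xi}\lesssim N^a\big(\rms{\Pi_LG_NG_N^+\xi}+N^a\Delta_N\rms\xi\big)
\lesssim N^a\big(\sqrt{L^d/n}+n^{-c}\sqrt{K/n}\big),
\]
so this term is negligible by \eqref{eq:scales}. This proves \eqref{eq:expansion}.

\emph{The oracle.} Since $Y-m=U+\theta_W(X)$,
\[
P_nq(Y-m)=\wh G_N\bar\theta+\zeta+\Pi_{\rho N}G(\theta_W-\bar\theta)+(P_n-P)q\,(\theta_W-\bar\theta)(X).
\]
The last term has root mean square $\lesssim N^{d/2-s}\sqrt{K/n}$. By Lemma \ref{lem:inverse}(b), $\wh\theta_{ME}$ therefore satisfies \eqref{eq:expansion} without the term in $\kappa_n$. Sieve biases and $\theta_W-\bar\theta$ have norm $\lesssim\rho^{-s}r_n$, and $P(\mathcal E^c)\lesssim1/n=o(r_n^2)$. It follows that
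\begin{equation}\label{eq:oracleexp}
\sup_{P\in\mathcal P\cup\mathcal P_0}E_P\big[\|\wh\theta_{ME}-\theta_W-G_*^+\zeta\|^2\wedge1\big]=o(r_n^2).
\end{equation}
The theorem follows from \eqref{eq:expansion} and \eqref{eq:oracleexp}, because $t>t^*$ implies $\kappa_n\le r_nn^{-c}$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:necessary}}

Let $M=n^{1/(2t+4a+d)}$, so that $\kappa_n=M^{-t}$. Let $\mathcal J=\{j:M<\fr j\le2M\}$, which has $\asymp M^d$ elements, and let $\psi=\chi_2$. For $\omega\in\{-1,1\}^{\mathcal J}$, put
\[
v_\omega=\frac1{8\sqrt n}\sum_{j\in\mathcal J}\omega_j\phi_j,\qquad
f_\omega(x,z)=\frac{1+k_a(x-z_1)}2+\psi(z_2)v_\omega(x).
\]
Since $t>d/2$, we have $\|v_\omega\|_\infty\lesssim M^d/\sqrt n\to0$. So $f_\omega\ge1/4$, and $f_\omega$ is a density with uniform marginals. Under $P_\omega$, let $(X,Z)$ have density $f_\omega$ and let $Y=\psi(Z_2)+U$, with $U$ an independent standard normal variable. Then $\gamma=\psi$, and the TSLS weight equals the identity.

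We check that $P_\omega\in\mathcal P$. With $T$ from \eqref{eq:T} and $\nu=T^{-1}v_\omega$,
\[
Gv=(Tv)(z_1)+\psi(z_2)\,\nu'Tv .
\]
The norm $\|\nu\|$ does not depend on $\omega$, and
\[
\|\nu\|_{t+a}+\|T^{-1}\nu\|_t\lesssim M^{t+2a+d/2}n^{-1/2}=1 .
\]
The link condition and the bound on $\|Gv\|_{t+a}$ follow. For $x\in H^0$, let $x_1$ be its component that depends on $z_1$ alone, and let $x_\psi$ be its coefficient on $\psi$. Minimizing $\|x_1-Tv\|^2+(x_\psi-\nu'Tv)^2$ over $v$ gives
\[
G^+x=T^{-1}x_1+T^{-1}\nu\,\frac{x_\psi-\nu'x_1}{1+\|\nu\|^2}.
\]
This verifies Assumption \ref{a:smooth}.2. It also gives
\[
\theta_W=\frac{T^{-2}v_\omega}{1+\|\nu\|^2},\qquad g(\theta_W)=\frac{\psi(z_2)-\nu(z_1)}{1+\|\nu\|^2}.
\]
Hence $\|g(\theta_W)\|_{t+a}\lesssim1$ and $\|\theta_W\|_s\lesssim M^{s-t}\to0$. The constants in these bounds depend only on $(a,s,t,d,p)$, and the remaining conditions are immediate for large $C$.

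We now apply Assouad's argument (Tsybakov (2009), Chapter 2). The coefficients of $\theta_W$ are $\beta_j\omega_j$ for $j\in\mathcal J$, where $\beta_j\asymp M^{-t-d/2}$ does not depend on $\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the chi-square divergence between $P_\omega$ and $P_{\omega'}$ is at most $4\|v_\omega-v_{\omega'}\|^2=1/(4n)$. The Kullback--Leibler divergence between the two samples is then at most $1/4$, and their total variation distance is at most $1/2$. On average over $\omega$, any estimator thus gets the sign of each coefficient wrong with probability at least $1/4$. Its average risk is at least
\[
\tfrac14\sum_{j\in\mathcal J}\beta_j^2\asymp\kappa_n^2 .
\]
The same bound holds for the truncated loss, because projecting an estimator on the ball of radius $1/2$ cannot increase its error and makes the error at most one. This proves the first claim.

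For the second claim, $M\le N_0n^{-c}$ and $V_{ME}\lesssim\Lambda^{2a}$ give
\[
E\|\Pi_{2M}G_*^+\zeta\|^2\lesssim M^{2a+d}/n=o(r_n^2).
\]
Under $P_\omega$ we have $\Pi_{2M}\theta_W=\theta_W$. By \eqref{eq:oracleexp}, uniformly in $\omega$ and $\wh\theta$,
\[
E\big[\|\Pi_{2M}\wh\theta-\theta_W\|^2\wedge1\big]\le2E\big[\|\wh\theta-\wh\theta_{ME}\|^2\wedge1\big]+o(r_n^2).
\]
The left side is $\gtrsim\kappa_n^2$ for some $\omega$, and $\kappa_n\ge r_n$ when $t\le t^*$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}}

\emph{The linear problem.} Let $\Omega=V/n$ and $\mathcal S=\{\Xi\ge0:\tr(\Lambda^{2s}\Xi)\le R^2\}$. The set $\mathcal S$ is the convex hull of the matrices $\theta\theta'$ with $\theta$ as in \eqref{eq:linear}. The function
\[
\tr\{(I-A)\Xi(I-A)'+A\Omega A'\}
\]
is linear in $\Xi$, and strictly convex and coercive in $A$. By the minimax theorem it has a saddle point, and
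\[
\mathcal R_n(V)=\max_{\Xi\in\mathcal S}\tr\Gamma(\Xi),\qquad \Gamma(\Xi)=\Omega-\Omega(\Xi+\Omega)^{-1}\Omega .
\]
The minimizer in \eqref{eq:linear} is $A=\Xi(\Xi+\Omega)^{-1}$ at a maximizing $\Xi$. It satisfies $A\Omega A'\le\Gamma(\Xi)\le\Omega$. From \eqref{eq:linear}, $\mathcal R_n$ is increasing in $V$, and $\mathcal R_n(\lambda V)\le\lambda\mathcal R_n(V)$ for $\lambda\ge1$.

If $V\asymp\Lambda^{2a}$, then $\mathcal R_n(V)\asymp r_n^2$. It suffices to check this for $V=\Lambda^{2a}$. For the upper bound take $A=\Pi_{N_0}$. For the lower bound take $\Xi$ to be a small multiple of $N_0^{2a}n^{-1}\Pi_{N_0}$.

\emph{Upper bound.} Lemma \ref{lem:event} holds for the smaller subsample with $\Delta_M$ multiplied by $\sqrt{\log n}$. As in the proof of Lemma \ref{lem:inverse}, with probability $1-O(1/n)$,
\[
(1-o(1))V_{ME}\le\wh V\le(1+o(1))V_{ME}.
\]
Condition on a subsample for which this holds. Then $\mathcal R_n(\wh V)=(1+o(1))\mathcal R_n(V_{ME})$. The bias term in \eqref{eq:linear} gives $\|I-\wh A\|\lesssim r_nN^s=\rho^s$. The inequality $\wh A\wh V\wh A'\le\wh V$ gives $\|\wh A\wh V^{1/2}\|\lesssim N^a$.

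The other subsample has $(1-o(1))n$ observations, so \eqref{eq:expansion} holds for it, and $\wh\epsilon$ is negligible in both cases of the theorem. On $\mathcal E$,
\[
\wh A\wh\theta_F-\theta_W=\big\{(\wh A-I)\bar\theta+\wh AG_*^+\zeta\big\}+\wh A\wh b+\wh A\wh\epsilon+(\bar\theta-\theta_W).
\]
By independence of the subsamples, the term in braces has conditional mean square at most $(1+o(1))\mathcal R_n(\wh V)$. Next,
\[
\|\wh A\wh b\|\le\|\wh A\wh V^{1/2}\|\,\|\wh V^{-1/2}\wh b\|\lesssim N^a\|\wh b\|_{-a}=o(r_n).
\]
Also $\rms{\wh A\wh\epsilon}\lesssim\rho^sr_n(\log n)^{-c}=o(r_n)$ and $\|\bar\theta-\theta_W\|=o(r_n)$. The final projection cannot increase the error. It also bounds the loss by $4R^2$ on the exceptional events, which have probability $O(1/n)$. Minkowski's inequality gives \eqref{eq:upper}.

\emph{Lower bound.} Restrict \eqref{eq:experiment} to $\theta=\Pi_N\theta$. Given the regressors and instruments, this is a Gaussian linear model. Its expected information per observation, $\mathcal I$, satisfies $v'\mathcal Iv=\int(Gv)^2/\pi$, where $\pi=f_Z\sigma^2$. With $x$ ranging over the span of $q$,
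\[
v'V_{ME}^{-1}v=\max_x\int(2x\,Gv-\pi x^2)=v'\mathcal Iv-\min_x\int\pi(x-Gv/\pi)^2 .
\]
The function $1/\pi$ is bounded and H\"older continuous, uniformly in $P$, because $f_Z=G\phi_0\in H^{t+a}$. Take $x$ to be its Fej\'er mean of order $D$ multiplied by $\Pi_{\rho N/2}Gv$. This function lies in the span of $q$. By \eqref{eq:tail}, $\|x-Gv/\pi\|=o(1)\|Gv\|$ uniformly in $v$. Therefore $\mathcal I\le(1+o(1))V_{ME}^{-1}$.

Let $\Xi$ attain $\mathcal R_n(V_{ME})$ and fix $\lambda\in(0,1)$. In the spectral decomposition of $\Lambda^s\Xi\Lambda^s$, set the eigenvalues above $N^{-d/2}$ to zero and multiply the rest by $\lambda$. Call the result $\Lambda^s\Xi_1\Lambda^s$. At most $R^2N^{d/2}$ eigenvalues are removed. Removing them changes $\Gamma$ by a matrix of at most that rank and of norm at most $\|\Omega\|\lesssim N^{2a}/n$. So it changes $\tr\Gamma$ by $o(r_n^2)$. Since $\tr\Gamma$ is concave and vanishes at zero,
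\[
\tr\Gamma(\Xi_1)\ge\lambda\mathcal R_n(V_{ME})-o(r_n^2).
\]

Under the prior $N(0,\Xi_1)$, the posterior variance is
\[
\Xi_1^{1/2}\big(I+n\Xi_1^{1/2}\mathcal I_n\Xi_1^{1/2}\big)^{-1}\Xi_1^{1/2},
\]
where the sample information $\mathcal I_n$ has mean $\mathcal I$. Its trace is convex and decreasing in $\mathcal I_n$. By Jensen's inequality, the Bayes risk is at least $(1-o(1))\tr\Gamma(\Xi_1)$.

It remains to restrict the prior to the Sobolev ball. Under the prior, $\|\theta\|_s^2=\sum_iw_ie_i^2$, with independent standard normal $e_i$, $\sum w_i\le\lambda R^2$ and $0\le w_i\le N^{-d/2}$. Lemma 1 of Laurent and Massart (2000) states that
\[
P\Big(\sum w_i(e_i^2-1)\ge2\big(x\textstyle\sum w_i^2\big)^{1/2}+2x\max_iw_i\Big)\le\exp(-x).
\]
Thus $\|\theta\|_s>R$ has prior probability at most $\exp(-c_\lambda N^{d/2})$ for some $c_\lambda>0$. We may assume $\|\wh\theta\|\le R$. By the Cauchy--Schwarz inequality, this event then contributes $o(r_n^2)$ to the Bayes risk. The minimax risk is therefore at least $(\lambda-o(1))\mathcal R_n(V_{ME})$, uniformly in $P$. Letting $\lambda\uparrow1$ proves \eqref{eq:lower}. \qed

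\section*{References}

\begin{description}
\setlength{\itemsep}{2pt}

\item[] Ai, C., and Chen, X. (2007). Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. \emph{Journal of Econometrics}, 141(1), 5-43.

\item[] Blundell, R., Chen, X., and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \emph{Econometrica}, 75(6), 1613-1669.

\item[] Calonico, S., Cattaneo, M. D., Farrell, M. H., and Titiunik, R. (2019). Regression discontinuity designs using covariates. \emph{Review of Economics and Statistics}, 101(3), 442-451.

\item[] Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34(3), 305-334.

\item[] Chen, X., and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27(3), 497-521.

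\item[] Chen, X., and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica}, 86(5), 1771-1817.

\item[] Deaner, B. (2019). Nonparametric instrumental variables estimation under misspecification. arXiv:1901.01241.

\item[] Efromovich, S., and Koltchinskii, V. (2001). On inverse problems with unknown operators. \emph{IEEE Transactions on Information Theory}, 47(7), 2876-2894.

\item[] Fan, J., and Zhang, W. (1999). Statistical estimation in varying coefficient models. \emph{Annals of Statistics}, 27(5), 1491-1518.

\item[] Hall, A. R., and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \emph{Journal of Econometrics}, 114(2), 361-394.

\item[] Hall, P., and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Annals of Statistics}, 33(6), 2904-2929.

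\item[] Hoffmann, M., and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. \emph{Annals of Statistics}, 36(1), 310-336.

\item[] Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.

\item[] Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28(5), 1302-1338.

\item[] Newey, W. K., and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71(5), 1565-1578.

\item[] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16(2), 120-133.

\item[] Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

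\item[] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 389-434.

\item[] Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\item[] Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}, 13(2), 217-232.

\end{description}

\end{document}
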